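\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{claim}{Claim}
\newtheorem{property}{Property}
\newtheorem{observation}{Observation}
\newcommand{\alg}{\textsc{BL-Kernel}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Reg}{\mathcal{R}^{\star}}
\newcommand{\col}{\operatorname{col}}

\title{The Price of Ballooning:\\ Minimax Regret of Convex Bandits with a Growing Set of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a ballooning bandit, new arms keep arriving and the learner competes with the best option available in each round. For unrelated arms and for linear rewards, growth costs at most logarithmic factors over the static problem of the same size. We show that it has a polynomial cost in convex bandits, and we determine that cost. Arms are points of $\mathbb{R}^d$, the learner may play any blend of those that have arrived, and the mean reward is a fixed concave function. The static minimax regret is $\tilde\Theta(\sqrt T)$. With growth it is $\tilde\Theta(T^{2/3})$ in every dimension $d\ge3$, even if the function is smooth and strongly concave and all arrivals are announced in advance. No problem with static regret $\sqrt T$ can lose more. In the plane the exponent depends on regularity: it is $2/3$ for bounded concave functions, $11/17$ for Lipschitz ones, and $7/11$ for smooth strongly concave ones. On the line it remains $1/2$. The main lower bounds make the best blend follow a space-filling curve. The upper bounds compress its path and compete with all short descriptions. Random arrival order restores the rate $\sqrt T$.
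\end{abstract}

\section{Introduction}

A stochastic bandit learner repeatedly chooses an action and sees a noisy reward for that action alone. Classical theory fixes the actions at the outset. Ghalme, Dhamal, Jain, Gujar and Narahari~\cite{ghalme} introduced \emph{ballooning} bandits, in which an arm may arrive in every round, arms never leave, and regret is measured against the best arm present. They proved that regret is linear in the worst case and sublinear when the best arm tends to arrive early.

Their lower bound involves $T$ unrelated arms, and these would force linear regret even if all were present from the start. Indeed, for $K$ unrelated arms~\cite{kleinberg} and for linear rewards~\cite{abbasi}, the static worst-case rates survive arbitrary changes of the action set, up to logarithms. This leaves a basic question about the model. \emph{When structure makes the number of arms harmless, does growth itself cost anything?}

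We answer it for concave rewards, where a fixed convex action set allows regret $\tilde O(\sqrt T)$~\cite{agarwal,ble,fokkema}. A simple way to handle growth is to restart a static algorithm every $T^{2/3}$ rounds. The best available reward is nondecreasing and bounded, so this gives regret $\tilde O(T^{2/3})$. Restarting looks wasteful, since the reward function never changes and every old sample remains valid. But consider how the optimum moves. It can slide a distance $r$ along a level set while gaining only about $r^2$ in value. If there is enough room, it can therefore visit $r^{-2}$ different neighborhoods, and pose a new estimation problem in each. We show that three dimensions provide enough room, so that restarting is optimal there. We also determine how much room the plane provides.

\subsection{Motivation}

New options often supplement old ones. A new ingredient enters a formulation, or a new data source enters a training mixture. The features of a blend are the weighted average of the features of its parts, and diminishing returns make the response concave in these features. The action set is then a convex hull that grows with time.

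Our results say what can be promised in such applications. Sublinear regret needs no assumption on when good arms arrive, even with a new arm in every round. The familiar rate $\sqrt T$, however, does need one.

\subsection{Our Contributions}

\begin{itemize}
\item We determine the minimax regret, up to logarithmic factors, for three standard classes of concave functions in every fixed dimension (Theorem~\ref{thm:main}). To our knowledge, neither a separation from $\sqrt T$ nor an improvement over restarting was known for this problem.
\item The lower bounds hold for arrival sequences that the learner knows in advance (Theorem~\ref{thm:lower}).
\item One algorithm, \alg, gives all the upper bounds when supplied with suitable experts (Theorems~\ref{thm:experts} and~\ref{thm:upper}). The exponents $7/11$ and $11/17$ come from two covering bounds for the path of the optimum (Lemmas~\ref{lem:smooth} and~\ref{lem:lip}).
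\item We show that $T^{2/3}$ is the largest possible price over all problems with static regret $\sqrt T$ (Theorem~\ref{thm:restart}), and that random or early arrival removes the price (Theorem~\ref{thm:benign}).
\end{itemize}

Section~\ref{sec:model} defines the model and states the main theorem. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:prelim} collects the tools for the algorithm and its analysis in Section~\ref{sec:upper}. Extensions, related work and open problems follow.

\section{The Model}\label{sec:model}

Arms are points of the Euclidean unit ball $\X\subset\mathbb{R}^d$. Let $K(t)$ be the set of arms available in round $t$. As in~\cite{ghalme}, at most one arm arrives per round and none leaves; $K(1)$ has one arm. The learner sees $K(t)$ and plays a point $x_t$ of the convex hull $C_t=\operatorname{conv}K(t)$. It receives a reward $Y_t\in[0,1]$ with conditional mean $f(x_t)$. The function $f$ and the arrivals are fixed before play.

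Write $v_t=\max_{C_t}f$ and let $x_t^\star$ be a maximizer. We call $(x_t^\star)_{t\le T}$ the \emph{path}. The minimax regret of a class $\mathcal F$ is
\[
\Reg(T,\mathcal F)=\inf_{\text{algorithms}}\ \sup\ \E\sum_{t=1}^T\big(v_t-f(x_t)\big),
\]
where the supremum is over $f\in\mathcal F$, arrival sequences and reward distributions. We study three nested classes $\cS_d\subset\cL_d\subset\cB_d$:
\begin{itemize}
\item $\cB_d$ consists of the continuous concave functions $f:\X\to[0,1]$;
\item $\cL_d$ consists of those that are $1$-Lipschitz;
\item $\cS_d$ consists of those in $\cL_d$ that are twice continuously differentiable with $-I\preceq\nabla^2f\preceq-\frac14I$.
\end{itemize}
Except in Section~\ref{sec:restart}, the dimension is fixed. Constants may depend on $d$, a tilde hides powers of $\log T$ that may depend on $d$, and $T$ is sufficiently large.

\begin{theorem}\label{thm:main}
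We have $\Reg(T,\mathcal F)=\tilde\Theta(T^{\gamma})$, where $\gamma$ is as follows.
\[
\begin{array}{l|ccc}
\mathcal F & d=1 & d=2 & d\ge3\\ \hline
\cB_d\ \text{(bounded concave)} & 1/2 & 2/3 & 2/3\\
\cL_d\ \text{(Lipschitz concave)} & 1/2 & 11/17 & 2/3\\
\cS_d\ \text{(smooth, strongly concave)} & 1/2 & 7/11 & 2/3
\end{array}
\]
\end{theorem}

This follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} and the inclusions between the classes.

Both directions use the following construction. Given finitely many points $p_k$ with heights $y_k$, their \emph{$L$-envelope} is
\begin{equation}\label{eq:env}
x\longmapsto\max_{\lambda}\Big\{\sum_k\lambda_ky_k-L\Big|x-\sum_k\lambda_kp_k\Big|\Big\},
\end{equation}
where $\lambda$ ranges over probability vectors. It is the smallest concave $L$-Lipschitz function on $\mathbb{R}^d$ that is at least $y_k$ at every $p_k$.

\section{Lower Bound on Regret}\label{sec:lower}

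\begin{theorem}\label{thm:lower}
The following hold with Bernoulli rewards, even if the learner knows all arrivals in advance.
\begin{enumerate}
\item[(a)] $\Reg(T,\cS_d)$ is $\Omega(\sqrt T)$ for all $d$, $\Omega(T^{7/11})$ for $d=2$, and $\Omega(T^{2/3})$ for $d\ge3$.
\item[(b)] $\Reg(T,\cB_2)=\Omega(T^{2/3})$.
\item[(c)] $\Reg(T,\cL_2)=\Omega(T^{11/17}/\log^2T)$.
\end{enumerate}
\end{theorem}

The proof has five steps. Step~1 reduces it to placing many independent two-way choices along the path. Step~2 recalls the Hilbert curve. Steps~3 to~5 give the three constructions.

\medskip\noindent\textbf{Step 1: Independent choices.}
We use a variant of Assouad's argument. For $\sigma\in\{\pm1\}^N$, let $\sigma^i$ be $\sigma$ with its $i$-th sign reversed.

\begin{claim}\label{clm:assouad}
Let $a_1^\pm,\dots,a_N^\pm$ be arms, and let $D_i$ be the convex hull of the first $i$ pairs. Let $f_\sigma\in\mathcal F$ take values in $[\frac14,\frac34]$, and put $\Delta_{\sigma,i}(x)=\max_{D_i}f_\sigma-f_\sigma(x)$. Suppose that for every $\sigma$,
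\begin{align}
\textstyle\sum_i\big(f_\sigma(x)-f_{\sigma^i}(x)\big)_+^2&\le\eps^2&&\text{for all }x\in\X,\tag{H1}\\
\Delta_{\sigma,i}(x)+\Delta_{\sigma^i,i}(x)&\ge\kappa\eps&&\text{for all }i\text{ and }x\in D_i.\tag{H2}
\end{align}
If $4N\le T\le N/(48\eps^2)$, then $\Reg(T,\mathcal F)\ge\kappa\eps T/8$.
\end{claim}

\begin{proof}
Use $N$ phases of $\lfloor T/N\rfloor$ rounds each. The arms $a_i^\pm$ arrive in the first two rounds of phase $i$. Let $P_\sigma$ be the law of the interaction under $f_\sigma$, and $Q_{\sigma,i}=Q_{\sigma^i,i}$ its law under $\min\{f_\sigma,f_{\sigma^i}\}$. Bernoulli laws with means $a,b\in[\frac14,\frac34]$ have relative entropy at most $\frac{16}3(a-b)^2$. The chain rule and (H1) give
\[
\sum_i\mathrm{KL}(P_\sigma\,\|\,Q_{\sigma,i})\le\tfrac{16}3T\eps^2\le N/9 .
\]
By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P_\sigma,Q_{\sigma,i})$ over $\sigma$ and $i$ is below $\frac14$. Hence the average of $\mathrm{TV}(P_\sigma,P_{\sigma^i})$ is below $\frac12$.

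In each round of phase $i$ except the first, (H2) shows that the expected regrets under $\sigma$ and $\sigma^i$ sum to at least $\kappa\eps(1-\mathrm{TV}(P_\sigma,P_{\sigma^i}))$. The total regret, averaged over $\sigma$, is therefore at least $(\lfloor T/N\rfloor-1)N\kappa\eps/4\ge\kappa\eps T/8$.
\end{proof}

\noindent\textbf{Step 2: The Hilbert order.}
Let $n=2^k$ with $k\ge2$ even. The Hilbert curve~\cite{sagan} lists the grid $\{0,\dots,n-1\}^2$ as $\mathsf h(0),\dots,\mathsf h(n^2-1)$. Consecutive points are adjacent, and each aligned block of $4^j$ indices fills an aligned square of side $2^j$. Let $\col(u)$ be the first coordinate of $\mathsf h(u)$.

If $|u-u'|\le4^j$, then $\mathsf h(u)$ and $\mathsf h(u')$ lie in equal or adjacent squares of side $2^j$. Taking the least such $j$ gives
\begin{equation}\label{eq:holder}
|\mathsf h(u)-\mathsf h(u')|^2\le20\,|u-u'|.
\end{equation}

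\medskip\noindent\textbf{Step 3: Proof of (a).}
Let $r=1/(200n)$. We first find points $z_1,\dots,z_N$ of norm at most $\frac34$, at mutual distance at least $2r$, with
\begin{equation}\label{eq:behind}
\langle z_j-z_i,\,z_i\rangle\ge|z_j-z_i|^2\qquad\text{for }j<i.
\end{equation}
Their number will be $N=\Theta(n^p)$, with $p=2$ for $d\ge3$ and $p=\frac32$ for $d=2$. In every dimension, the single point $z_1=0$ gives $p=0$.

Put $y_u=\mathsf h(u)/(50n)$ if $d\ge3$, and $y_u=\col(u)/(50n)$ if $d=2$. Define
\[
\rho_u=\frac34-\frac{u}{4n^2},\qquad \hat y_u=\big(y_u,\sqrt{1-|y_u|^2}\big),\qquad z_u=\rho_u\hat y_u,
\]
padding with zeros when $d>3$. The map $y\mapsto\hat y$ stretches distances by a factor between $1$ and $\sqrt2$. For $u<u'$, let $s=\rho_u-\rho_{u'}\le\frac14$. By~\eqref{eq:holder},
\[
|z_u-z_{u'}|^2=s^2+\rho_u\rho_{u'}|\hat y_u-\hat y_{u'}|^2\le\frac s4+\frac{160}{2500}s\le\frac s3\le\frac{|z_u|^2-|z_{u'}|^2}{3}.
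\]
This is~\eqref{eq:behind}, because $2\langle z_u-z_{u'},z_{u'}\rangle=|z_u|^2-|z_{u'}|^2-|z_u-z_{u'}|^2$.

The same formula shows that two points are $2r$ apart if $y_u\ne y_{u'}$ or $|u-u'|\ge n$. For $d\ge3$, keep all $n^2$ points. For $d=2$, take every second aligned block of $n$ indices, and keep one index for each of the $\sqrt n$ columns of the block. This leaves $n^{3/2}/2$ points. Relabel the kept points in order.

Choose unit vectors $w_i\perp z_i$ and a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. With $\theta=cr$, set
\[
a_i^\pm=z_i\pm\theta w_i,\qquad b_i(x)=\frac\theta2\langle x-z_i,w_i\rangle\,\chi\Big(\frac{|x-z_i|}r\Big),\qquad f_\sigma=f_0+\sum_i\sigma_ib_i,
\]
where $f_0(x)=\frac58-\frac14|x|^2$. For a small constant $c\le\frac12$, each $b_i$ and its first two derivatives have norm at most $\frac18$. The $b_i$ vanish outside disjoint open balls. Hence $f_\sigma\in\cS_d$, its values lie in $[\frac14,\frac34]$, and (H1) holds with $\eps=\theta r$.

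For $j\le i$, inequality~\eqref{eq:behind} and $w_j\perp z_j$ give
\[
\langle a_j^\pm-z_i,z_i\rangle\ge|z_j-z_i|^2-\theta|z_j-z_i|\ge0 .
\]
The concave function $\frac12(f_\sigma+f_{\sigma^i})$ equals $f_0$ near $z_i$, so its gradient there is $-z_i/2$. It is therefore at most $f_0(z_i)$ on $D_i$. On the other hand, $f_\sigma(a_i^{\sigma_i})=f_0(z_i)+\theta^2/4$ for every $\sigma$. Thus (H2) holds with $\kappa=c/2$.

Take the least $n$ for which $T\le N/(48\eps^2)$. Then $n=\Theta(T^{1/(p+4)})$, and Claim~\ref{clm:assouad} gives regret $\Omega(T^{(p+2)/(p+4)})$. The three values of $p$ prove (a).

\medskip\noindent\textbf{Step 4: Proof of (b).}
Without a Lipschitz bound, one local problem can be repeated at geometrically growing scales. The function $\Phi(\xi,\zeta)=\log\zeta-\xi^2/\zeta$ has a negative definite Hessian for $\zeta>0$. Let $b$ be smooth with compact support in $\mathbb{R}\times(\frac12,2)$, with $|b|\le1$, and with $b(\xi,\zeta)=\xi$ in a neighborhood of $(0,1)$. Fix $c\in(0,1]$ so small that $\Phi\pm cb$ are concave and $(\pm c/2,1)$ lie in that neighborhood.

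Let $N=\lceil T^{1/3}\rceil$ and $\zeta_i=4^{i-N}$. On $\X$ use the coordinates $\xi=x^{(1)}$ and $\zeta=1+x^{(2)}+4^{-N}$. Define
\[
a_i^\pm=\Big(\pm\frac c2\sqrt{\zeta_i},\ \zeta_i\Big),\qquad
f_\sigma=\frac12+\frac1{20N}\Big[\Phi(\xi,\zeta)+c\sum_i\sigma_i\,b\Big(\frac{\xi}{\sqrt{\zeta_i}},\frac{\zeta}{\zeta_i}\Big)\Big].
\]
The arms lie in $\X$. The bumps have disjoint supports and $\Phi(\xi,\zeta)=\log\zeta_i+\Phi(\xi/\sqrt{\zeta_i},\zeta/\zeta_i)$, so $f_\sigma$ is concave. On $\X$ we have $\xi^2\le2\zeta$ and $4^{-N}\le\zeta\le3$. The bracket is thus at most $5N$ in absolute value, and $f_\sigma$ takes values in $[\frac14,\frac34]$. Condition (H1) holds with $\eps=1/(10N)$.

The average of the brackets for $\sigma$ and $\sigma^i$ is concave and equals $\Phi$ near $(0,\zeta_i)$. So it is at most $\log\zeta_i$ on $D_i\subseteq\{\zeta\le\zeta_i\}$. At $a_i^{\sigma_i}$ the bracket for $\sigma$ equals $\log\zeta_i+c^2/4$. Hence (H2) holds with $\kappa=c^2/4$, and Claim~\ref{clm:assouad} proves (b).

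\medskip\noindent\textbf{Step 5: Proof of (c).}
A nonsmooth function can concentrate its curvature on the path. We give each column its own profile, with one kink for each visit of the Hilbert curve:
\[
\psi_j(\tau)=\frac1n\sum_{u:\,\col(u)=j}\big(\tau-u-\tfrac34\big)_+ .
\]
Each $\psi_j$ is convex with slopes in $[0,1]$.

\begin{claim}\label{clm:columns}
There is a set $G$ of at least $n/2$ columns such that $\sup_\tau|\psi_j(\tau)-\psi_{j'}(\tau)|\le4k^2(j-j')^2$ for all $j,j'\in G$.
\end{claim}

\begin{proof}
In each dyadic interval of columns of length $w\ge2$, delete the last $\lfloor w/(2k)\rfloor$ columns of the left half. There are $k$ lengths, so at most $n/2$ columns are deleted. Let $j\ne j'$ survive, and let $w$ be the length of the smallest dyadic interval containing both. Then $|j-j'|\ge w/(2k)$. Every aligned block of $w^2$ indices visits $j$ and $j'$ equally often. Matching the visits within blocks gives $|\psi_j-\psi_{j'}|\le w^2$.
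\end{proof}

Let $m=\sqrt n$. A \emph{site} is a pair $i=(u,\nu)$ with $j_i:=\col(u)\in G$ and $\nu\in\{0,\dots,m-1\}$. There are $N=\Theta(n^{5/2})$ sites. With $A=17k^2$ and $B=2000k^2$, put
\[
\tau_i=u+\frac{\nu}{2m},\qquad \xi_i=j_i+\frac{\nu}{2m},\qquad \zeta_i=A\xi_i^2+B\tau_i+\psi_{j_i}(\tau_i).
\]
Order the sites by $\tau_i$. Let $\omega=1/(200m)$ and $s_i=B+\psi_{j_i}'(\tau_i)\in[B,B+1]$. In the $(\xi,\zeta)$-plane define arms and affine functions by
\[
a_i^\pm=(\xi_i,\zeta_i)\pm\omega\,(1,2A\xi_i),\qquad
h_i=\tau_i+\frac{\zeta-\zeta_i-2A\xi_i(\xi-\xi_i)}{s_i},\qquad g_i=\frac{\xi-\xi_i}{\omega}.
\]
Then $h_i(a_i^\pm)=\tau_i$ and $g_i(a_i^\pm)=\pm1$.

Fix sites $l\ne i$, and write $\bar\xi=\xi_l-\xi_i$ and $\bar\tau=\tau_l-\tau_i$. Substitution gives
\[
s_i\big(h_i(a_l^\pm)-\tau_l\big)=A\bar\xi^2\pm2A\omega\bar\xi+(\psi_{j_l}-\psi_{j_i})(\tau_l)+\beta,
\]
where $\beta=\psi_{j_i}(\tau_l)-\psi_{j_i}(\tau_i)-\psi_{j_i}'(\tau_i)\bar\tau$ lies in $[0,|\bar\tau|]$. Either $\bar\xi=0$ or $|\bar\xi|\ge1/(2m)$, so the second term has size at most $k^2\bar\xi^2/2$. Since $|j_l-j_i|\le2|\bar\xi|$, the third has size at most $16k^2\bar\xi^2$ by Claim~\ref{clm:columns}. Therefore
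\begin{equation}\label{eq:sandwich}
\tfrac12\bar\xi^2+\beta\ \le\ s_i\big(h_i(a_l^\pm)-\tau_l\big)\ \le\ 34k^2\bar\xi^2+|\bar\tau|.
\end{equation}

We have $\bar\xi^2\le50|\bar\tau|$. This is clear if the two sites have the same $u$. For indices $u\ne u'$, it follows from $|\bar\tau|\ge|u-u'|/2$ and from $|\bar\xi|\le5\sqrt{|u-u'|}$, a consequence of~\eqref{eq:holder}. So the right side of~\eqref{eq:sandwich} is at most $B|\bar\tau|$, and
\begin{equation}\label{eq:below}
h_i\le\tau_i\quad\text{on }D_i .
\end{equation}

Next, if $\bar\xi\ne0$, then $|g_i(a_l^\pm)|+1\le200m|\bar\xi|+2\le408n\bar\xi^2$. If $\bar\xi=0$, then $|g_i(a_l^\pm)|+1=2$, and the sites belong to different visits of one column. A kink of its profile lies between $\tau_i$ and $\tau_l$, at distance at least $\frac14$ from both, so $\beta\ge1/(4n)$. In either case the left side of~\eqref{eq:sandwich} yields
\begin{equation}\label{eq:above}
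h_i(a_l^\pm)\ge\tau_l+\eps_0\big(|g_i(a_l^\pm)|+1\big),\qquad \eps_0=\frac1{816\,n(B+1)} .
\end{equation}

Pass to the coordinates $x=\big(\xi/(2n),\,\zeta/(4Bn^2)\big)$. The arms now lie in $\X$, and the functions $h_i\pm\eps_0g_i$ are $5n^2$-Lipschitz. Give $a_l^\pm$ the height $\tau_l\pm\sigma_l\eps_0$, let $\Gamma_\sigma$ be the $5n^2$-envelope, and set $f_\sigma=\frac12+\Gamma_\sigma/(50n^2)$. Since $-10n^2\le\Gamma_\sigma\le n^2$ on $\X$, the function $f_\sigma$ lies in $\cL_2$ and takes values in $[\frac14,\frac34]$.

By~\eqref{eq:above}, $h_i+\sigma_i\eps_0g_i$ dominates all the heights, so it dominates $\Gamma_\sigma$. By~\eqref{eq:below}, $\Gamma_\sigma+\Gamma_{\sigma^i}\le2\tau_i$ on $D_i$, whereas $\Gamma_\sigma(a_i^{\sigma_i})\ge\tau_i+\eps_0$. This gives (H2) with $\kappa=1$ and $\eps=2\eps_0/(50n^2)=\Theta(n^{-3}k^{-2})$.

For (H1), take optimal weights in~\eqref{eq:env} for $\Gamma_\sigma(x)$, and let $\lambda_i$ be the total weight of $a_i^\pm$. Using the same weights for $\sigma^i$ gives $f_\sigma(x)-f_{\sigma^i}(x)\le\eps\lambda_i$, and $\sum_i\lambda_i^2\le1$.

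Finally take the least $n$ with $n^{17/2}\ge T$. Claim~\ref{clm:assouad} applies and gives regret $\Omega(Tn^{-3}k^{-2})=\Omega(T^{11/17}/\log^2T)$. This completes the proof of Theorem~\ref{thm:lower}.\qed

\section{Preliminaries}\label{sec:prelim}

\subsection{Rounding a Convex Set}

Let $C$ be compact and convex, and not a single point. By John's theorem, its affine hull has coordinates in which $C$ contains the unit ball and lies in the concentric ball of radius $d$. In these coordinates put $C^\circ=(1-2/T)C$.

\begin{property}\label{prop:round}
Every concave $f:C\to[0,1]$ satisfies $f((1-2/T)x)\ge f(x)-2/T$ and is $T$-Lipschitz on the $1/T$-neighborhood of $C^\circ$. Hence a $T^{-2}$-net of $C^\circ$ contains a point within $3/T$ of the optimal value.
\end{property}

The Lipschitz bound holds because each point of the neighborhood is the center of a ball of radius $1/T$ inside $C$. We fix such a net $G(C)$, listed with repetitions to have $M=(3dT^2)^d$ entries. If $C$ is a point, all entries equal that point.

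\subsection{Self-Concordant Functions}

We need two standard facts from \cite[Chapter~2]{nn} and \cite[Chapter~5]{nesterov}.

\begin{property}\label{prop:barrier}
Every convex body $W\subset\mathbb{R}^3$ has a self-concordant barrier $F$ with $\min F=0$ and
$F(z)\le\vartheta\log\big(\operatorname{diam}W/\operatorname{dist}(z,\partial W)\big)$, where $\vartheta$ is an absolute constant. Adding a linear function to $F$ and minimizing over one coordinate gives a self-concordant function of the other coordinates.
\end{property}

\begin{property}\label{prop:dikin}
Let $U$ be self-concordant with bounded domain. Then $\nabla^2U\succ0$. If $(y-x)^\top\nabla^2U(x)(y-x)\le\rho^2<1$, then $y$ is in the domain and
\[
(1-\rho)^2\,\nabla^2U(x)\preceq\nabla^2U(y)\preceq(1-\rho)^{-2}\,\nabla^2U(x).
\]
\end{property}

\subsection{Exponential Weights}

The following inequality is the usual analysis of exponential weights; see, for example,~\cite{auer,ls}.

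\begin{property}\label{prop:hedge}
Let $\hat s_{t,e}\ge0$, and let $p_{t,e}\propto\pi_e\exp(-\eta\sum_{t'<t}\hat s_{t',e})$ for a prior $\pi$. For every $e$,
\[
\sum_t\big(\langle p_t,\hat s_t\rangle-\hat s_{t,e}\big)\le\frac{\log(1/\pi_e)}\eta+\frac\eta2\sum_t\sum_{e'}p_{t,e'}\hat s_{t,e'}^2 .
\]
\end{property}

\section{The \alg\ Algorithm and Regret Analysis}\label{sec:upper}

\subsection{The \alg\ Algorithm}

An \emph{expert} is a rule that recommends a point of $C_t$ from the arrivals so far. \alg\ takes finitely many experts, a positive prior $\pi$ and a rate $\eta$. It adapts the kernel method of Bubeck, Lee and Eldan~\cite{ble}, in the extrapolated form used in~\cite{lg}. To accommodate changing advice, it splits the experts in each round into a few groups without outliers, and uses a separate kernel for each group.

Suppose expert $e$ has weight $p_e$ and a point $y_e$ of norm at most $d$. For a set $S$ of experts, let $\mu_S$ and $\mathrm{Cov}_S$ be the mean and covariance of $y_e$ under $p$ conditioned on $S$. Put
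\[
\Sigma_S=\mathrm{Cov}_S+T^{-4}I,\qquad \|z\|_S^2=z^\top\Sigma_S^{-1}z,\qquad R^2=2d\log(5d^2T^4).
\]

\begin{lemma}\label{lem:groups}
There are at most $\lceil\log_2T\rceil$ disjoint groups, of total weight at least $1-1/T$, such that $\|y_e-\mu_S\|_S\le R$ for every group $S$ and every $e\in S$.
\end{lemma}

This is outlier removal in the manner of Dunagan and Vempala~\cite{dv}. Appendix~\ref{app} gives the proof.

\medskip\noindent\textbf{Algorithm \alg.} Start with $p=\pi$. If $C_t$ is a point, play it. Otherwise do the following.
\begin{enumerate}
\item In the coordinates of Property~\ref{prop:round}, let $y_e$ be $1-2/T$ times the advice of $e$. Form the groups of Lemma~\ref{lem:groups}.
\item For each group $S$, let $Z_S$ be uniform on $\{z:\|z-\mu_S\|_S\le1/(2R)\}$. For $e\in S$, let $q_e$ be the density of $(Z_S+y_e)/2$, and let $q_S=\sum_{e\in S}p_eq_e$.
\item Draw $e'\sim p$. If it is in no group, play $y_{e'}$. If it is in group $S$, toss a fair coin.
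\begin{itemize}
\item On heads, play $x_t=Z_S$ and set $\hat s_e=2Y_t/p(S)$ for $e\in S$.
\item On tails, play $x_t=(Z_S+y_{e'})/2$ and set $\hat s_e=4(1-Y_t)\,q_e(x_t)/q_S(x_t)$ for $e\in S$.
\end{itemize}
\item Set all other $\hat s_e$ to zero. Multiply each $p_e$ by $\exp(-\eta\hat s_e)$ and normalize.
\end{enumerate}

\subsection{Regret Analysis of \alg}

\begin{theorem}\label{thm:experts}
Let $f\in\cB_d$, and let $e$ be an expert with advice $x_{t,e}$. Then \alg\ plays in $C_t$, and
\[
\E\sum_{t=1}^T\big(f(x_{t,e})-f(x_t)\big)\le\frac{\log(1/\pi_e)}\eta+O\big(\eta T\log^{d+1}T\big)+6 .
\]
This holds whether or not the sets $C_t$ are nested.
\end{theorem}

\begin{proof}
Fix a round, condition on the past, and write $\ell=1-f$. For a group $S$ and $e\in S$, put $a_S=\E\,\ell(Z_S)$ and $b_e=\E\,\ell((Z_S+y_e)/2)$. Let $b_S$ be the weighted average of $b_e$ over $S$.

For $z$ in the support of $Z_S$, the numbers
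\[
\lambda_e(z)=\frac{p_e}{p(S)}\Big(1+2(z-\mu_S)^\top\Sigma_S^{-1}(y_e-\mu_S)\Big),\qquad e\in S,
\]
are nonnegative and sum to one. Moreover,
\[
z':=\sum_{e\in S}\lambda_e(z)\,\frac{\mu_S+y_e}2=\mu_S+\mathrm{Cov}_S\,\Sigma_S^{-1}(z-\mu_S).
\]
Thus $z'\in C_t^\circ$ and $|z-z'|=T^{-4}|\Sigma_S^{-1}(z-\mu_S)|\le T^{-2}$. So all plays are feasible, and $\ell(z)\le\ell(z')+1/T$ by Property~\ref{prop:round}. Since $\E Z_S=\mu_S$, two uses of convexity give
\begin{equation}\label{eq:core}
a_S\le\sum_{e\in S}\frac{p_e}{p(S)}\,\ell\Big(\frac{\mu_S+y_e}2\Big)+\frac1T\le b_S+\frac1T .
\end{equation}

The mean of $\hat s_e$ is $s_e=1-a_S+2b_e$ for $e\in S$, and $s_e=0$ outside the groups. Convexity gives $s_e\le1+\ell(y_e)\le1+\ell(x_{t,e})+2/T$. By~\eqref{eq:core},
\[
\E\,\ell(x_t)\le\sum_Sp(S)\frac{a_S+b_S}2+\frac1T\le\sum_Sp(S)(2b_S-a_S)+\frac5{2T}\le\langle p,s\rangle-1+\frac4T .
\]
Hence $\E\,\ell(x_t)-\ell(x_{t,e})\le\langle p,s\rangle-s_e+6/T$.

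Group $S$ contributes at most $2$ to $\E\sum_ep_e\hat s_e^2$ through heads. Through tails it contributes at most
\[
8\int\frac{\sum_{e\in S}p_eq_e^2}{q_S}\le8\int\max_{e\in S}q_e\le8(4R^2)^d .
\]
The last step holds because, in the norm $\|\cdot\|_S$, each $q_e$ is uniform on a ball of radius $1/(4R)$ inside the ball of radius $R$ about $\mu_S$. The sum over groups is $O(\log^{d+1}T)$. Property~\ref{prop:hedge} finishes the proof.
\end{proof}

It remains to find small families of experts, one of which is always nearly optimal.

\begin{theorem}\label{thm:upper}
With suitable inputs, \alg\ has regret $\tilde O(T^{2/3})$ on $\cB_d$, $\tilde O(\sqrt T)$ on $\cB_1$, $\tilde O(T^{7/11})$ on $\cS_2$, and $\tilde O(T^{11/17})$ on $\cL_2$.
\end{theorem}

The next three subsections prove the theorem.

\subsubsection{Bounded concave rewards}

A \emph{switching expert} cuts the horizon into $J$ intervals. On an interval that starts in round $\tau$, it recommends one fixed entry of $G(C_\tau)$. Give it prior weight proportional to $(TM)^{-J}$. These numbers sum to $\frac1T(1+\frac1T)^{T-1}\le1$, so $\log(1/\pi_e)\le J\log(TM)$. Let $\tau(t)$ denote the start of the interval containing $t$. By Property~\ref{prop:round} and Theorem~\ref{thm:experts}, for every partition into $J$ intervals the regret is at most
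\begin{equation}\label{eq:switch}
\sum_t\big(v_t-v_{\tau(t)}\big)+\tilde O(J/\eta+\eta T).
\end{equation}
Start a new interval whenever $\lfloor v_t/\eps\rfloor$ increases. Then $J\le1+1/\eps$ and the first sum is at most $\eps T$. Taking $\eps=\eta=T^{-1/3}$ gives $\tilde O(T^{2/3})$.

For $d=1$, let $\tau$ be the first round with $x_T^\star\in C_\tau$. Before $\tau$, the point $x_T^\star$ lies always on the same side of $C_t$, and the endpoint on that side is optimal. From $\tau$ on, $x_T^\star$ is optimal. Use the $2TM$ experts that follow one endpoint until some round $\tau$ and then stay at an entry of $G(C_\tau)$. A uniform prior and $\eta=T^{-1/2}$ give $\tilde O(\sqrt T)$.

\subsubsection{Smooth strongly concave rewards in the plane}\label{sec:smooth}

Call a continuous function $g$ an \emph{$\eps$-sketch} of the instance if $g\le f+\eps$ on $\X$ and $\max_{C_t}g\ge v_t-\eps$ for all $t$. The expert that maximizes $g$ over $C_t$ then loses at most $2\eps$ per round. Suppose a fixed finite family $\mathcal G$ contains an $O(\eps)$-sketch of every instance. With a uniform prior and the best $\eta$, Theorem~\ref{thm:experts} gives regret
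\begin{equation}\label{eq:sketch}
\tilde O\Big(\eps T+\sqrt{T\log|\mathcal G|}\Big).
\end{equation}

\begin{lemma}\label{lem:smooth}
For $f\in\cS_2$ and $r\le1$, the path is covered by $O(r^{-3/2})$ discs of radius $r$.
\end{lemma}

\begin{proof}
For $t'\le t$, strong concavity gives
\begin{equation}\label{eq:strong}
v_t-v_{t'}\ge\langle\nabla f(x_t^\star),\,x_t^\star-x_{t'}^\star\rangle+\tfrac18|x_t^\star-x_{t'}^\star|^2 .
\end{equation}
The inner product is nonnegative because $x_{t'}^\star\in C_t$. Also, points with $|\nabla f|\le2s$ are within distance $16s$ of each other, so their values differ by at most $32s^2$. In particular, $O(1)$ discs cover the points with $|\nabla f|<r$.

For $s=r,2r,4r,\ldots$ up to $1$, consider the path points with $s\le|\nabla f|<2s$. Split their values into $O(s/r)$ windows of length $sr$. Apply~\eqref{eq:strong} with $t$ the last round of a window. The points of the window lie within $\sqrt{8sr}$ of $x_t^\star$ and in a strip of width $r$. So $O(\sqrt{s/r})$ discs cover them. The total is $\sum_sO((s/r)^{3/2})=O(r^{-3/2})$.
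\end{proof}

Let $\eps=r^2$. From a fixed $r$-net of $\X$, choose $O(\eps^{-3/4})$ anchors so that every path point is within $3r$ of one. At each anchor $a$, round $f(a)$ and the coordinates of $\nabla f(a)$ to multiples of $\eps$, obtaining $f_a$ and $g_a$. Since $-I\preceq\nabla^2f\preceq0$, the function
\[
x\longmapsto\max_a\big\{f_a+\langle g_a,x-a\rangle-\tfrac12|x-a|^2\big\}
\]
is an $O(\eps)$-sketch. These functions form a family with $\log|\mathcal G|=O(\eps^{-3/4}\log(1/\eps))$. Taking $\eps=T^{-4/11}$ in~\eqref{eq:sketch} gives $\tilde O(T^{7/11})$.

\subsubsection{Lipschitz rewards in the plane}

Extend $f\in\cL_2$ to the plane by $x\mapsto\max_{y\in\X}\{f(y)-|x-y|\}$. The extension is concave and $1$-Lipschitz. The regions on which it is nearly affine may now be long and thin, so we replace discs by ellipses adapted to $f$.

\begin{lemma}\label{lem:lip}
Let $f\in\cL_2$ and let $\eps$ be small. There are $O(\eps^{-5/6}\log^2(1/\eps))$ points of norm at most $3$ whose $1$-envelope, with heights given by $f$, is an $O(\eps\log(1/\eps))$-sketch.
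\end{lemma}

\begin{proof}
\textbf{Step 1: Smoothing.}
Let $F$ be the barrier of Property~\ref{prop:barrier} for $\{(x,y):|x|\le4,\ -5\le y\le f(x)\}$, and put
\[
\tilde f(x)=\max_y\{y-\eps F(x,y)\}.
\]
Then $\tilde f\le f$, and $-\tilde f/\eps$ is self-concordant on $\{|x|<4\}$. Taking $y=f(x)-\eps$ shows that $\tilde f\ge f-\eps'$ on $\{|x|\le3\}$, where $\eps\le\eps'=O(\eps\log(1/\eps))$. By concavity, $|\nabla\tilde f|=O(1)$ on $\{|x|\le2\}$.

Write $H=-\nabla^2\tilde f$ and $E(x,\rho)=\{x+z:z^\top H(x)z\le\rho^2\eps\}$. By Property~\ref{prop:dikin}, for $\rho<1$ this ellipse has semi-axes at most $4\rho$, and $H$ varies on it by factors $(1-\rho)^{\pm2}$.

\medskip\noindent\textbf{Step 2: Covering the path.}
For each value taken by $\lfloor v_t/\eps'\rfloor$, keep the first path point with that value. Every $C_t$ then contains a kept point of value at least $v_t-\eps'$. Among the kept points choose a maximal family $z_1,\dots,z_N$ whose ellipses $E_i=E(z_i,\frac18)$ are disjoint.

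For a kept point $x$, the ellipse $E(x,\frac18)$ meets some $E_i$. Comparing Hessians through a common point gives $x\in E(z_i,\frac18+\frac18(\frac87)^2)\subset E(z_i,\frac13)$. So $x$ is a convex combination of the four endpoints of the axes of $E(z_i,\frac12)$. At these endpoints $\tilde f$ is at most $\eps/2$ below its tangent plane at $z_i$, and $\tilde f(x)$ is not above that plane. The same convex combination of their $f$-values is therefore at least $\tilde f(x)-\eps/2\ge f(x)-2\eps'$.

The $1$-envelope of all $4N$ endpoints is at most $f$. It is thus a $3\eps'$-sketch. It remains to bound $N$. Put $w=\eps^{2/3}$, and call $E_i$ \emph{thin} if its shorter semi-axis is below $w$, and \emph{wide} otherwise.

\medskip\noindent\textbf{Step 3: Thin ellipses.}
The map $x\mapsto x-\nabla\tilde f(x)$ is injective, has Jacobian $\det(I+H)$, and sends $\{|x|\le2\}$ into a set of area $O(1)$. Let $\lambda_i\ge\lambda_i'$ be the eigenvalues of $H(z_i)$. The image of $E_i$ has area at least a constant times
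\[
\frac{\eps}{\sqrt{\lambda_i\lambda_i'}}\,(1+\lambda_i)(1+\lambda_i')\ge2\eps\sqrt{\lambda_i}.
\]
A thin ellipse has $\sqrt{\lambda_i}>\sqrt\eps/(8w)$. The images are disjoint, so there are $O(w\eps^{-3/2})=O(\eps^{-5/6})$ thin ellipses.

\medskip\noindent\textbf{Step 4: Wide ellipses.}
By concavity, the values of $\tilde f$ at points of $\X$ with $|\nabla\tilde f|\le s$ differ by at most $2s$. Let $s_0=8\eps'/w$. We kept one point per value interval of length $\eps'$, so only $O(1/w)$ centers have $|\nabla\tilde f|<s_0$.

Group the other wide ellipses by $s\le|\nabla\tilde f(z_i)|<2s$, for $s=s_0,2s_0,\ldots$ There are $O(\log(1/\eps))$ groups. Split each group into $O(1/w)$ windows $v\le\tilde f(z_i)\le v+\delta$, where $\delta=sw/8$. Note that $\eps'\le\delta=O(w)$.

We now show that a single line crosses all the ellipses of a window. Let $x_t^\star$ be its last center in time. All its centers lie in $C_t$, and on $C_t$ we have $\tilde f\le f\le f(x_t^\star)\le v+2\delta$. Move from $z_i$ a distance $w/2$ along the gradient. The new point $z_i'$ lies in $E(z_i,\frac1{16})$, and
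\[
\tilde f(z_i')\ge v+sw/2-\eps>v+2\delta .
\]
Let $\Lambda$ be a line separating $C_t$ from the open convex set $\{\tilde f>v+2\delta\}$. Then $\tilde f\le v+2\delta$ on $\Lambda$. The segment from $z_i$ to $z_i'$ meets $\Lambda$ at a point $y_i\in E(z_i,\frac1{16})$, and $\tilde f(y_i)\ge v$ by concavity.

Let $\mathbf u$ be a unit vector along $\Lambda$ and $h_i=\mathbf u^\top H(z_i)\mathbf u$. The interval $I_i\subset\Lambda$ with center $y_i$ and length $\frac18\sqrt{\eps/h_i}$ lies in $E_i$, so these intervals are disjoint. The slope of $\tilde f$ along $\Lambda$ drops by at least $(\frac78)^2h_i|I_i|$ across $I_i$. The product of length and drop is thus at least $\eps/100$. All but two of the intervals lie between the two extreme points $y_i$, where $v\le\tilde f\le v+2\delta$. Claim~\ref{clm:line} in Appendix~\ref{app} bounds their number by $O(\sqrt{\delta/\eps}\,\log(1/\eps))$.

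Summing over windows and groups, the number of wide ellipses is
\[
O\big(w^{-1}\sqrt{w/\eps}\,\log^2(1/\eps)\big)=O\big(\eps^{-5/6}\log^2(1/\eps)\big).\qedhere
\]
\end{proof}

Rounding the points and heights to multiples of $\eps$ changes the envelope by $O(\eps)$. This gives a family of sketches with $\log|\mathcal G|=O(\eps^{-5/6}\log^3(1/\eps))$. Taking $\eps=T^{-6/17}$ in~\eqref{eq:sketch} gives $\tilde O(T^{11/17})$ and completes the proof of Theorem~\ref{thm:upper}.

\subsection{Important Observations}

In a \emph{sleeping} problem, the convex sets $C_t$ may change arbitrarily. For $\cS_d$ with $d\ge2$, ballooning lies strictly between the static and sleeping problems, and it avoids the curse of dimension of the latter.

\begin{observation}
For $d\ge2$, the sleeping minimax regret of $\cS_d$ is $\tilde\Theta(T^{(d+2)/(d+4)})$.
\end{observation}

\begin{proof}
For the upper bound, use all $O(\eps^{-d/2})$ points of a $\sqrt\eps$-net as anchors in Section~\ref{sec:smooth}. For the lower bound, offer only the segment $[a_i^-,a_i^+]$ in phase $i$ of Step~3 of Section~\ref{sec:lower}. Claim~\ref{clm:assouad} holds with this segment in place of $D_i$. Condition~\eqref{eq:behind} is no longer needed, so we may take $\Theta(r^{-d})$ separated centers, which gives $p=d$.
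\end{proof}

The lower bound does not rely on a benchmark stronger than that of~\cite{ghalme}.

\begin{observation}
In the instances for Theorem~\ref{thm:lower}(a), the best point of $D_i$ is the single arm $a_i^{\sigma_i}$.
\end{observation}

\begin{proof}
The gradient of $f_\sigma$ at that arm is $-z_i/2$, and $\langle x-a_i^{\sigma_i},z_i\rangle\ge0$ on $D_i$.
\end{proof}

\section{Extensions}

\subsection{Arbitrary Reward Classes}\label{sec:restart}

Periodic restarting is a standard device for changing environments~\cite{besbes}. It applies to any class of mean rewards in $[0,1]$ and any growing action sets.

\begin{theorem}\label{thm:restart}
Suppose that on every action set that can occur, some algorithm has static regret at most $R_0(n)$ in $n$ rounds. Then for every integer $n\ge1$, ballooning regret $\lceil T/n\rceil R_0(n)+n$ is achievable.
\end{theorem}

\begin{proof}
Every $n$ rounds, freeze the current set and restart the static algorithm on it. Freezing costs at most $n$ times the increase of $v_t$ during the epoch. These increases sum to at most $1$.
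\end{proof}

Static regret $\tilde O(\sqrt n)$ thus always gives $\tilde O(T^{2/3})$. By Theorem~\ref{thm:lower}, smooth strongly concave functions of three variables attain this worst case.

Restarting also gives polynomial dependence on $d$. For a concave function with values in $[0,1]$ on a convex body and sub-Gaussian noise, Fokkema et al.~\cite{fokkema} obtain regret at most $d^2\sqrt n\,\mathrm{polylog}(n,d)$. Applying this in the affine hull of each frozen set gives $\Reg(T,\cB_d)\le d^{4/3}T^{2/3}\,\mathrm{polylog}(T,d)$.

\subsection{Random and Early Arrival}

Let the instance be drawn at random before play. In analogy with~\cite{ghalme}, let $X$ be the first round with $v_X=v_T$.

\begin{theorem}\label{thm:benign}
Run \alg\ with switching experts and $\eta=T^{-1/2}$. Its expected regret on $\cB_d$ is $\tilde O(\sqrt T)$ under either condition:
\begin{enumerate}
\item[(a)] the function, the arms and the arrival times are arbitrary, but the arms come in uniformly random order;
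\item[(b)] $\Pr(X>t)=O(t^{-1/4})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Condition on the set of the first $n$ arms. By Carath\'eodory's theorem, some optimal blend uses at most $d+1$ of them. The optimal value increases at the $n$-th arrival only if one of these came last, which has probability at most $(d+1)/n$. This is the usual backward analysis~\cite{seidel}. Start a new interval at each increase. Then $\E J=O(\log T)$, and~\eqref{eq:switch} applies.

(b) Start a new interval at $X$ and whenever $\lfloor v_t/\eps\rfloor$ increases, with $\eps=\min\{1,T^{1/4}/\sqrt X\}$. By~\eqref{eq:switch}, the regret is at most $\eps X+\tilde O(\sqrt T/\eps)=\tilde O(\sqrt T+T^{1/4}\sqrt X)$. Finally,
$\E\sqrt X\le1+\sum_{t=1}^{T-1}\Pr(X>t)/\sqrt t=O(T^{1/4})$.
\end{proof}

Uniformly random arrival is the hard case for unrelated arms~\cite{ghalme}. For concave rewards it is an easy one. Part~(b) covers the sub-exponential tails of~\cite{ghalme}, and their sub-Pareto tails $\Pr(X>t)\le t^{-\beta}$ with $\beta\ge\frac14$, without knowledge of the tail parameter.

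\section{Additional Related Work}

Zheng, Xu and Yang~\cite{zheng} study unrelated arriving arms by screening and elimination. Their lower bounds also use successive pairs of arms, with no constraint linking the pairs. Our pairs must fit under one concave function in fixed dimension. Qi, Fei and Zhu~\cite{qi} treat ballooning with feedback between similar arms. Mourtada and Maillard~\cite{mm} treat growing sets of experts under full information.

For a fixed convex set, Shamir~\cite{shamir} proved that $\sqrt T$ regret is necessary even with smoothness and strong concavity. Recent work concerns the dependence on $d$~\cite{fokkema,rh}. Besbes, Gur and Zeevi~\cite{besbes} obtain the exponent $2/3$ when the function drifts unobserved within a variation budget. Here the function is fixed and every change is visible.

Using short descriptions as experts follows Ben-David, P\'al and Shalev-Shwartz~\cite{bps}, and switching experts follow Herbster and Warmuth~\cite{hw}. Step~3 of Lemma~\ref{lem:lip} is close to the area arguments used to approximate convex bodies and functions~\cite{bronshtein,afm}. Approximating a whole Lipschitz concave function in the plane takes order $\eps^{-1}$ pieces, which would give only $T^{2/3}$. The improvement comes from Step~4, which uses the nesting of the action sets.

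\section{Discussion and Future Work}

Growth of the action set has a statistical cost of its own. For concave rewards, that cost is set by the number of independent local problems that fit along the path of the optimum. Up to logarithms, this number is $\eps^{-1}$ in three or more dimensions. In the plane it is $\eps^{-1}$, $\eps^{-5/6}$ or $\eps^{-3/4}$, according to the regularity of the function.

Several questions remain. We have not determined the logarithmic factors or the best dependence on $d$. The two planar algorithms enumerate exponentially many sketches and assume that arrivals do not react to the learner. It would be useful to attain their rates in polynomial time. Finally, let $d\ge2$, and draw a hard instance with probability $T^{-\beta}$ and a one-arm instance otherwise. This shows that a sub-Pareto tail still permits regret $\Omega(T^{2/3-\beta})$ on $\cB_d$. The least tail exponent that restores $\sqrt T$ therefore lies between $\frac16$ and $\frac14$, and we leave its value open.

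\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:groups}]
It suffices to extract, from any set of experts of weight $p_0>0$, a group of weight at least $p_0/2$. Repeating this on the remainder $\lceil\log_2T\rceil$ times proves the lemma. Start with the whole set as $S$, and define
\[
M_S=T^{-4}I+\frac1{p_0}\sum_{e\in S}p_e(y_e-\mu_S)(y_e-\mu_S)^\top .
\]
While some $e\in S$ has $(y_e-\mu_S)^\top M_S^{-1}(y_e-\mu_S)>R^2$, remove it. A singleton never meets this condition. Recentering can only decrease a scatter matrix, so
\[
M_{S\setminus\{e\}}\preceq M_S-\frac{p_e}{p_0}(y_e-\mu_S)(y_e-\mu_S)^\top .
\]
Each removal therefore multiplies $\det M_S$ by at most $\exp(-R^2p_e/p_0)$. Throughout, $T^{-4}I\preceq M_S\preceq5d^2I$. The removed weight is thus at most $p_0\,d\log(5d^2T^4)/R^2=p_0/2$. Since $M_S\preceq\Sigma_S$, every remaining expert has $\|y_e-\mu_S\|_S\le R$.
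\end{proof}

\begin{claim}\label{clm:line}
Let $\phi$ be concave and continuously differentiable on an interval of length at most $4$, with $|\phi'|=O(1)$ and $\max\phi-\min\phi\le2\delta$. Let $\eps\le\delta\le\frac12$. Consider disjoint subintervals, on each of which the length times the drop of $\phi'$ is at least $\eps/100$. Their number is $O(\sqrt{\delta/\eps}\,\log(1/\eps))$.
\end{claim}

\begin{proof}
Cut the interval where $\phi'$ crosses $\pm\delta,\pm2\delta,\pm4\delta,\ldots$ There are $O(\log(1/\eps))$ cuts, and each meets at most one subinterval. A piece with $s\le|\phi'|\le2s$ has length at most $2\delta/s$ and drop at most $s$. The piece with $|\phi'|\le\delta$ has length at most $4$ and drop at most $2\delta$. So length times drop is at most $8\delta$ on every piece. If a piece contains $q$ subintervals, the Cauchy--Schwarz inequality gives $q\sqrt{\eps/100}\le\sqrt{8\delta}$.
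\end{proof}

\end{document}
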